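# Necessary and sufficient conditions and optimal errors for tracking spacing policies in vehicle platoons with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wijnbergen, de Haan and Lefeber determined which spacing policies, linear in the current state and one predicted state of the follower, can be tracked under actuation delay by a controller of a prescribed form. This paper characterizes tracking for all linear policies with finite memory in two consecutive vehicles, over all causal controllers, and with known constant communication delays. For finitely many point delays the characterization is an algebraic test. The least worst-case spacing error under bounded leader acceleration is also studied. For two vehicles it is found exactly, provided the policy does not involve the predecessor's acceleration. For platoons that relay the leader's data it is found to leading order, provided the policies come from a finite set of normalized, string stable policies satisfying a moment condition. This error is bounded in the platoon length if and only if the reaction delay of vehicle $i$ exceeds the sum of the first $i$ headways by at most $O(\sqrt i)$. All results assume an exact linear model without noise or saturation.

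## 1. Introduction

Vehicles in a platoon drive close together in order to save road space and fuel. The distance that each of them should keep is prescribed by a *spacing policy*. If the policy is tracked exactly, then the policy alone determines how disturbances travel along the platoon [2, 3]. Delays in actuation and communication restrict the policies for which this is possible.

Much of the work on delays concerns particular controllers. Predictor feedback for distinct actuation delays is developed in [4]. Headways that make a given linear control law robustly string stable are derived in [5], and small gaps under communication delay are studied with predictive control and experiments in [6]. Limitations for long strings are known for linear controllers [7], and for nonlinear controllers with relative measurements when disturbances act along the string [8].

The closest work is that of Wijnbergen, de Haan and Lefeber [1]. They let the policy depend on the current and the predicted state of the follower, and characterize tracking by two relative degrees [1, Theorems 5 and 6]. Their result concerns two vehicles and one linear controller structure. It leaves aside signals that arrive with different delays [1, Remark 3], and it does not say how large the error must be when tracking fails. We extend it in four ways.

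First, we characterize tracking for platoons of any length, for all linear policies with finite memory, and over all causal controllers (Theorem 2). For finitely many point delays, commensurate or not, the condition is checked with Euclid's algorithm. Whenever tracking is possible, the errors can also be stabilized (Theorem 3). The condition admits new policies even within the class of [1]. One of them is string stable with a headway of about $1.58$ actuation delays, where the delayed constant headway policy of [1] needs two.

Secondly, for two vehicles and point delays, we allow a separate delay on each received signal and determine when tracking is possible without differentiating these signals (Theorem 4).

Thirdly, for two vehicles and any of our policies that does not involve the predecessor's acceleration, we compute the least worst-case error (Theorem 5).

Finally, for normalized policies from a finite set that are string stable and satisfy a moment condition, we find the least worst-case error of the whole platoon up to a lower-order term (Theorem 7). The estimate is uniform in the number of vehicles and in the delays. The matching controller uses relayed data of the leader.

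Several of the tools are classical. Model matching for delay systems by linear compensators is studied in [9], and splitting an impulse response at the dead time is familiar from $L^1$-optimal control [10]. Our algebraic test uses the zero chains of equations of advanced type [11] and resembles the Fatou property in realization theory over rings [12]. The finite propagation speed of information is also the mechanism behind [8].

Section 2 states the problems and Section 3 contains the general results. Section 4 applies them to particular policies, and Section 5 concludes. The longer proofs are collected in the Appendix.

## 2. Motivation and problem formulation

We use the vehicle model of [1],

$$\dot q_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-\phi_i),\qquad i=0,\dots,N, \tag{1}$$

with $\tau_i>0$, $\phi_i\ge0$ and locally bounded measurable inputs. Write $x_i=(q_i,v_i,a_i)^\top$. Vehicle $i$ can compute $x_i(t+\phi_i)$ from $x_i(t)$ and its past input. The platoon starts *from rest* if all states and inputs vanish for $t<0$.

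The spacing error is $e_i=q_{i-1}-q_i-\Delta_i^{\rm ref}$. The policies of [1] are

$$\Delta_i^{\rm ref}(t)=Hx_i(t)+\overline Hx_i(t+\phi_i), \tag{2}$$

with row vectors $H,\overline H$. We consider all policies

$$\Delta_i^{\rm ref}(t)=\int H_i(d\theta)\,x_i(t+\theta)+\int K_i(d\theta)\,x_{i-1}(t+\theta), \tag{3}$$

where $H_i$ and $K_i$ are rows of finite signed measures with compact support.

Operational notation is convenient. Let $\mathcal D'_+$ be the ring of distributions with support bounded on the left, with convolution written as a product. Thus $s$ denotes differentiation, $s^{-1}$ the unit step, and $e^{-\lambda s}$ the unit mass at $\lambda$. The *dead time* of $F$ is $\nu(F)=\inf\operatorname{supp}F$, with $\nu(0)=\infty$. By Titchmarsh's theorem (Proposition 12), $\nu(FG)=\nu(F)+\nu(G)$. Hence $\mathcal D'_+$ has a field of fractions, on which we set $\nu(F/G)=\nu(F)-\nu(G)$.

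Let $\mathcal M_d$ denote the measures of locally finite variation supported in $[d,\infty)$. We write $\|F\|$ for the total variation, which for functions is the $L^1$ norm, $\hat F$ for the Laplace transform, and $t_+=\max(t,0)$.

From rest, (3) gives

$$e_i=M_iq_{i-1}-P_iq_i, \tag{4}$$

where $M_i$ and $P_i$ have the form $\mu_0+\mu_1s+\mu_2s^2$ with compactly supported finite measures $\mu_k$. We always assume $P_i\neq0$, so that a vehicle can influence its own error.

**Definition 1.** Let $\sigma_1,\dots,\sigma_N\ge0$. A controller is *admissible* if, from rest, it assigns inputs $u_1,\dots,u_N$ to every $u_0$ in such a way that, for all $i$ and $t$, the input $u_i$ on $(-\infty,t]$ depends only on $u_0$ on $(-\infty,t-\sigma_i]$.

No linearity, continuity or time invariance is required. An equivalent condition is that $x_i$ up to time $t$ depends only on $x_0$ up to time $t-d_i$, where

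$$d_i=\sigma_i+\phi_i-\phi_0$$

is the *reaction delay*. For any $G_i\in\mathcal M_{d_i}$, the controller

$$u_i=e^{(\phi_i-\phi_0)s}\,\frac{\tau_is+1}{\tau_0s+1}\,G_iu_0 \tag{5}$$

is admissible and yields $q_i=G_iq_0$.

For other initial conditions, we assume that at time $t$ vehicle $i$ knows its own state and past input, and the leader's predicted state $x_0$ on $[\phi_0,t+\phi_0-\sigma_i]$. From rest, this is the information of Definition 1.

**Remark 1.** The setting of [1] is $N=1$ and $\sigma_1=0$, applied to each pair of vehicles. If only the predecessor's state is measured, with delay $\theta$, then $\sigma_1=\phi_0+\theta$. In a network that relays messages, $\sigma_i$ is the latency of the fastest route from the leader. Our necessary conditions and lower bounds hold whenever information travels no faster than the $\sigma_i$ allow. Our constructions assume that it does arrive with these delays.

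**Problem 1.** Find an admissible controller such that, for every $u_0$ and all $i\ge 1$,

i) $e_i\equiv0$ when the platoon starts from rest;

ii) $e_i(t)\to0$ as $t\to\infty$ for every initial condition.

**Problem 2.** Let $J_i$ be the supremum of $|e_i(t)|$ over all $t\in\mathbb R$ and all motions from rest with $|a_0|\le1$. Determine

$$J^*_N=\inf\ \max_{1\le i\le N}J_i ,$$

where the infimum is over all admissible controllers.

As in [1], stability of the internal dynamics is regarded as a separate property of the policy. A controller is *string stable* if, from rest, $\int_0^tv_i^2\le\int_0^tv_{i-1}^2$ for all $t$, all $u_0$ and all $i\ge1$.

## 3. Control design and implementation

### 3.1. Exact tracking

In the field of fractions, define

$$S_0=1,\qquad S_i=\frac{M_1\cdots M_i}{P_1\cdots P_i}.$$

Let $\mathbb E$ be the ring of finite real linear combinations of the $e^{-\lambda s}$, $\lambda\in\mathbb R$, and let $\mathbb F$ be its field of fractions. The dead time of an element of $\mathbb E$ is the smallest $\lambda$ that occurs in it. The distributions $s^ke^{-\lambda s}$ are linearly independent, so $\mathbb F[s]$ is a polynomial ring. If the measures in (3) have finite support, then $S_i\in\mathbb F(s)$.

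**Theorem 2.** *Consider the platoon (1) with policies (3). Part i) of Problem 1 has a solution if and only if $S_i\in\mathcal M_{d_i}$ for $i=1,\dots,N$.*

*Suppose that $S_i\in\mathbb F(s)$, and write it in lowest terms as*

$$S_i=\frac{b_ms^m+\dots+b_0}{s^n+c_{n-1}s^{n-1}+\dots+c_0},\qquad b_k,c_k\in\mathbb F. \tag{6}$$

*Then $S_i\in\mathcal M_{d_i}$ if and only if*

$$m\le n,\qquad \nu(c_k)\ge0,\qquad \nu(b_k)\ge d_i\qquad\text{for all }k. \tag{7}$$

**Proof.** ($\Leftarrow$) Use (5) with $G_i=S_i$. Since $P_iS_i=M_iS_{i-1}$, the errors (4) vanish.

($\Rightarrow$) Tracking gives $q_i=S_iq_0$ for every $u_0$. In particular, $u_0=0$ gives $q_i=0$. By admissibility, $q_i$ therefore vanishes before time $\phi_0+d_i$ for every $u_0$.

Let $X$ be the Fréchet space of locally essentially bounded functions that vanish on $(-\infty,0)$. The function $w=e^{\phi_0s}s^3q_0$ ranges over all of $X$, because $u_0=(\tau_0+s^{-1})w$. With $F=e^{d_is}S_i$ we obtain

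$$Fw=e^{(\phi_0+d_i)s}s^3q_i\in X\qquad\text{for all }w\in X.$$

The choice $w=s^{-1}$ shows that $F$ is a distribution supported in $[0,\infty)$.

Convolution with $F$ is continuous from $X$ to the distributions. It therefore has a closed graph as a map $X\to X$, and so it is continuous on $X$. For each $R>0$ and all test functions $w$ supported in $(0,R+1)$, the smooth function $Fw$ thus satisfies $|(Fw)(R)|\le C_R\sup|w|$. By the Riesz theorem, $F$ is a measure on $(-1,R)$. Hence $F\in\mathcal M_0$.

The equivalence with (7) is proved in the Appendix. ∎

The three conditions in (7) have separate meanings. The first says that no derivative of the leader's input is needed. The second excludes internal dynamics of advanced type. The third says that the information arrives in time. Nonlinear or time-varying control cannot remove any of them.

Stabilization requires no further condition. Let $\eta$ be the second-order Taylor polynomial of $q_0$ at $\phi_0$, multiplied by a fixed test function that equals one near $\phi_0$. Put $r_0=q_0-\eta$ on $[\phi_0,\infty)$ and $r_0=0$ before $\phi_0$. Define $r_i=S_ir_0$ and $\varepsilon_i=r_i-q_i$. We follow these references by standard predictor feedback [13].

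**Theorem 3.** *If part i) of Problem 1 has a solution, then both parts are solved by*

$$u_i(t)=\Big[a_i+\tau_i\big(\dddot r_i+k_p\varepsilon_i+k_d\dot\varepsilon_i+k_{dd}\ddot\varepsilon_i\big)\Big](t+\phi_i), \tag{8}$$

*where $k_p,k_{dd}>0$ and $k_dk_{dd}>k_p$. The errors converge exponentially.*

**Proof.** The function $r_0$ is $C^2$ with a locally bounded third derivative, and hence so is $r_i$. Since $S_i\in\mathcal M_{d_i}$, the law (8) uses $x_0$ only up to time $t+\phi_i-d_i=t+\phi_0-\sigma_i$. Substitution in (1) gives

$$\dddot\varepsilon_i+k_{dd}\ddot\varepsilon_i+k_d\dot\varepsilon_i+k_p\varepsilon_i=0,\qquad t\ge\phi_i,$$

which is exponentially stable. For large $t$ we have $\varepsilon_0=0$ and $e_i=P_i\varepsilon_i-M_i\varepsilon_{i-1}$. This proves part ii).

From rest, $r_0=q_0$, and both $r_i$ and $q_i$ vanish up to time $\phi_i$. Hence $\varepsilon_i\equiv0$, which proves part i). ∎

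The same law implements any closed loop $G_i\in\mathcal M_{d_i}$ in feedback form, by taking $r_i=G_ir_0$.

### 3.2. Signals with different delays

An admissible controller may differentiate a radar signal instead of waiting for a communicated acceleration. We now exclude this. Let $N=1$, and let the follower receive

$$y_0(t)=q_0(t-\theta_0),\quad y_1(t)=v_0(t-\theta_1),\quad y_2(t)=a_0(t-\theta_2),\quad y_3(t)=u_0(t-\phi_0-\theta_3).$$

Here $\theta_l\in[-\phi_0,\infty]$, not all infinite, and $\theta_l=\infty$ means $y_l=0$. Then $\sigma_1=\phi_0+\min_l\theta_l$.

A controller has *finite gain* if for each $t$ there is a $C_t$ such that

$$\|u_1\|_{L^\infty[0,t]}\le C_t\max_l\|y_l\|_{L^\infty[0,t]}$$

for all motions from rest. For integers $k\le3$, put $d^{[k]}=\phi_1+\min_{l\ge k}\theta_l$. Note that $d^{[k]}=d_1$ for $k\le0$.

**Theorem 4.** *Let $N=1$ and let $S_1$ have the form (6). Set $b_k=0$ for $k<0$ and for $k>m$. An admissible finite-gain controller solves part i) of Problem 1 if and only if (7) holds and*

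$$\nu(b_n)\ge d^{[3]},\qquad \nu(b_{n-1})\ge d^{[2]},\qquad \nu(b_{n-2})\ge d^{[1]}. \tag{9}$$

*In that case one can take $u_1=\sum_l\mu_ly_l$ with $\mu_l\in\mathcal M_0$.*

**Proof.** See the Appendix. ∎

### 3.3. The least error for two vehicles

Let $N=1$ and suppose that the policy does not involve $a_0$. Then $g=M_1/s^2$ is a locally bounded function. Put $\ell=d_1+\nu(P_1)$. Let $g^-$ be the restriction of $g$ to $(-\infty,\ell)$, and let $g^+=g-g^-$. The error splits as

$$e_1=g^-a_0+e^+,\qquad e^+=g^+a_0-P_1q_1. \tag{10}$$

**Theorem 5.** *For $N=1$ and every policy (3) that does not involve $a_0$,*

$$J_1^*=\int_{-\infty}^{\ell}|g(t)|\,dt .$$

*In particular, $J_1^*=\frac12\ell_+^2$ if the policy involves only the follower. Moreover, every admissible controller that stays at rest when $u_0=0$ satisfies*

$$J_1=J_1^*+\sup|e^+(t)|, \tag{11}$$

*where the supremum is taken as in Problem 2.*

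**Proof.** The value $e^+(t)$ depends only on $a_0$ up to time $t-\ell$. Indeed, if two leader motions agree until then, the follower motions agree until $t-\nu(P_1)$. The difference of the two continuous functions $P_1q_1$ is then supported in $[t,\infty)$, so it vanishes at $t$.

Suppose that $t-\ell\ge\phi_0$. Any allowed $a_0$ can be continued after $t-\ell$ by Lipschitz functions, bounded by one, that converge almost everywhere to either of $\pm\operatorname{sgn}g(t-\cdot)$. Hence $J_1\ge\|g^-\|+|e^+(t)|$, and in particular $J_1^*\ge\|g^-\|$.

If $t-\ell<\phi_0$ and the controller stays at rest when $u_0=0$, then $e^+(t)=0$. Together with the triangle inequality in (10), this gives $J_1=\|g^-\|+\sup|e^+|$ for such controllers.

It remains to make $e^+$ small. The function $p=P_1/s^3$ is locally bounded, and $\nu(p)=\nu(P_1)$. Use (5) with $G_1=k/s$, where $k$ is locally integrable and supported in $[d_1,\infty)$. Then $e^+=(g^+-pk)a_0$.

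Let $p_0$ be the translate of $p$ with $\nu(p_0)=0$. Convolution with $p_0$ has dense range in $L^1[0,1]$. To see this, let $f\in L^\infty[0,1]$ annihilate the range, and let $\tilde f=f(1-\cdot)$, extended by zero. Then $\nu(p_0\tilde f)\ge1$. Titchmarsh's theorem gives $\nu(\tilde f)\ge1$, so $f=0$.

We can therefore choose $k$ on $[d_1+j,d_1+j+1]$, successively for $j=0,1,\dots$, such that

$$\int_{\ell+j}^{\ell+j+1}|g^+-pk|\le2^{-j-1}\epsilon .$$

Later choices do not affect earlier integrals. Thus $|e^+|\le\epsilon$, where $\epsilon>0$ is arbitrary. ∎

### 3.4. The least error for a platoon

Optimizing each pair separately can amplify accelerations exponentially along the platoon (see Section 4.3). Problem 2 therefore needs a different argument when $N>1$.

**Definition 6.** A policy $(M,P)$ is *normalized* if $\hat M(0)=\hat P(0)=1$. Its *headway* is then $h=\hat P'(0)-\hat M'(0)$. A normalized policy is

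i) a *time shift* if $M$ and $P$ are unit point masses;

ii) *non-amplifying* if $W=1/P$ and $T=M/P$ are measures in $\mathcal D'_+$ with $\int(1+t^2)\,(|W|+|T|)(dt)<\infty$, and $|\hat T(\mathrm i\omega)|\le1$ for all real $\omega$.

Normalization means that $\Delta^{\rm ref}$ vanishes at standstill. At constant speed $v$, such a policy prescribes the gap $hv$. Property ii) is string stability under perfect tracking, together with a moment condition. It does not presume that tracking is possible.

The constant spacing policy and the delayed constant spacing policy of [1] are time shifts. The constant headway policy is non-amplifying for every positive headway.

For normalized policies with headways $h_i$, define

$$\delta_i=(d_i-h_1-\dots-h_i)_+,\qquad \Gamma=\max_{1\le i\le N}\frac{\delta_i^2}{2i}.$$

**Theorem 7.** *Let the policies be taken from a finite set of normalized policies. There is a constant $C$, depending only on this set, such that the following hold for all $N$ and all $\tau_i,\phi_i,\sigma_i$.*

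i) *For each $\epsilon\in(0,1]$ there is a linear admissible controller with $\max_iJ_i\le(1+\epsilon)^2\Gamma+C/\epsilon$. Under this controller, from rest, the peak velocities and accelerations are at most $C/\epsilon$ times those of the leader.*

ii) *If the policies are non-amplifying, then*
$$\Gamma-C(1+\Gamma^{2/3})\le J_N^*\le\Gamma+C(1+\Gamma^{1/2}).$$

iii) *If the policies are time shifts, then $J_N^*=\Gamma$.*

**Proof.** See the Appendix. ∎

For an infinite sequence of vehicles satisfying the assumptions of part ii), it follows that

$$\sup_NJ_N^*<\infty\quad\Longleftrightarrow\quad\delta_i=O(\sqrt i).$$

To leading order, a non-amplifying policy affects the least error only through its headway.

## 4. Analysis of spacing policies

### 4.1. Policies with one predicted state

We first return to the class (2). Index the entries of $H$ and $\overline H$ by $0,1,2$. The relative degree $\rho$ of [1] equals three minus the largest index of a nonzero entry of $H$, with $\rho=\infty$ if $H=0$. The relative degree $\overline\rho$ is obtained from $\overline H$ in the same way.

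**Corollary 8.** *Let $N=1$ and $\phi_1>0$, and consider a policy (2) with $P_1\ne0$. Problem 1 has a solution if and only if one of the following holds:*

i) *$\overline H\ne0$, $\overline\rho\le\rho$ and $\sigma_1\le\phi_0$;*

ii) *$\overline H=0$ and $\sigma_1+\phi_1\le\phi_0$.*

*In case i), with the signals of Section 3.2, tracking with finite gain is possible if and only if $\min_{l\ge\overline\rho}\theta_l\le0$.*

**Proof.** We have $M_1=1$ and $P_1=\sum_{k\le n}f_ks^k$ with $f_n\ne0$. Here $f_k=p_k+\overline H_ke^{\phi_1s}$ and $(p_0,p_1,p_2)=H+(1,0,0)$. Thus $m=0$, $b_0=1/f_n$ and $c_k=f_k/f_n$.

Let $\overline H\neq0$. Then all $\nu(c_k)$ are nonnegative if and only if $\overline H_n\ne0$, which is equivalent to $\overline\rho\le\rho$. In that case $\nu(b_0)=\phi_1$ and $n=3-\overline\rho$. Hence (7) reads $\phi_1\ge d_1$, and (9) reads $\phi_1\ge d^{[\overline\rho]}$.

If $\overline H=0$, all coefficients are real constants and (7) reads $d_1\le0$. ∎

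With the controller structure of [1], tracking requires $\overline\rho<\rho$, or else $\overline\rho=3$ and $Hx_1=-q_1$. Corollary 8 adds all remaining policies with $\overline\rho=\rho$. It also adds policies without prediction when the predecessor's actuation delay is long enough.

**Remark 2.** The corollary settles the mixed-delay situation of [1, Remark 3] for the class (2). If the predecessor transmits its input with latency $\varphi\le\phi_0$, then $\theta_3=\varphi-\phi_0\le0$. Every policy of case i) can then be tracked with finite gain, without enlarging the gap. If the radar is undelayed and only the acceleration is transmitted, with positive latency, then among these policies exactly those with $\overline\rho=1$ can.

### 4.2. A two-point headway policy

The added case $\overline\rho=\rho$ contains useful policies. Let $N=1$ and $\phi=\phi_1>0$, and consider

$$\Delta_1^{\rm ref}(t)=\phi\big(\alpha v_1(t)+\overline\alpha v_1(t+\phi)\big),\qquad \alpha=\tfrac13,\quad\overline\alpha=\tfrac{2+\sqrt3}{3}. \tag{12}$$

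**Proposition 9.** *The policy (12) has headway $(1+1/\sqrt3)\phi$. It can be tracked with finite gain from the undelayed state $x_0$, and every tracking controller is string stable.*

**Proof.** The headway is $(\alpha+\overline\alpha)\phi$. Since $\rho=\overline\rho=2$, tracking follows from Corollary 8. It gives $v_1=v_0/P_1$.

For $\lambda\in[0,1]$, put $Q_\lambda(z)=1+z(\alpha+\overline\alpha e^{\lambda z})$, so that $\hat P_1(z)=Q_1(\phi z)$. For $x>0$,

$$|Q_\lambda(\mathrm ix)|^2=1+2\overline\alpha x^2\Big(\frac{2+\cos\lambda x}{3}-\frac{\sin\lambda x}{x}\Big)\ge1 .$$

Here we used the Cusa–Huygens inequality $3\sin y\le y(2+\cos y)$ with $y=\lambda x\le x$. It holds for all $y\ge0$, because $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$.

For $\operatorname{Re}z\ge0$ we also have $|Q_\lambda(z)|\ge(\overline\alpha-\alpha)|z|-1$. The number of zeros in the right half-plane is therefore independent of $\lambda$, and it is zero for $\lambda=0$. By the maximum principle, $|1/\hat P_1|\le1$ in that half-plane. This implies string stability. ∎

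The delayed constant headway policy uses the same signals and needs a headway of at least $2\phi$ [1, Theorem 12].

### 4.3. Classical headway policies

If $d_1>0$, the classical policies cannot be tracked. Their optimal closed loop is nevertheless determined by the policy and the delay.

**Corollary 10.** *Let $N=1$, $d=d_1\ge0$ and $\Delta^{\rm ref}_1=h_vv_1+h_aa_1$, with $h_v>0$ and $h_a\ge0$. Then $J_1^*=d^2/2$, and this value is attained by $q_1=Gq_0$ with*

$$G=\frac{(1+ds)e^{-ds}}{1+h_vs+h_as^2}. \tag{13}$$

*An admissible controller that is both optimal and string stable exists if and only if $h_v^2\ge2h_a+d^2$.*

**Proof.** Here $g(t)=t_+$, $\ell=d$ and $s^2g^+=(1+ds)e^{-ds}$. Thus $G\in\mathcal M_d$ gives $e^+=0$ and is optimal.

A string stable controller stays at rest when $u_0=0$. If it is also optimal, (11) forces $q_1=Gq_0$ whenever $|a_0|\le1$. Since $G$ is stable, small sinusoidal motions show that $|\hat G(\mathrm i\omega)|\le1$ for all $\omega$ is necessary. This bound also makes (13) string stable. It reads

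$$(h_v^2-2h_a-d^2)\omega^2+h_a^2\omega^4\ge0\qquad\text{for all }\omega,$$

which is the stated condition. ∎

For $d=0$ this is the known condition $h_v^2\ge2h_a$ of [2].

**Corollary 11.** *Consider identical vehicles that relay the leader's data with latency $\varphi>0$ per hop, so that $d_i=i\varphi$. Let $\Delta_i^{\rm ref}=hv_i$. Then*

$$J_N^*=\begin{cases}\frac12\varphi^2,&h\ge\varphi,\\[2pt] \frac12N(\varphi-h)^2+O(N^{2/3}),&0<h<\varphi,\\[2pt] \frac12N\varphi^2,&h=0.\end{cases}$$

**Proof.** The last two cases follow from Theorem 7. If $h\ge\varphi$, then (13) with $d=\varphi$ is

$$G=e^{-\varphi s}\Big(\frac\varphi h+\frac{1-\varphi/h}{1+hs}\Big),$$

which is a probability measure. The choice $G_i=G^i$ gives $|a_{i-1}|\le1$ and $e_i=g^-a_{i-1}$, so $J_i\le\varphi^2/2$. Theorem 5, applied to the first follower, gives the reverse inequality. ∎

For $0<h<\varphi$, repeating the pairwise optimum (13) amplifies every nonzero frequency exponentially along the platoon, whereas the least error grows only linearly. The threshold $h=\varphi$ agrees with the smallest string stable time gap suggested by a thought experiment in [6].

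**Remark 3.** A platoon may track policies that an isolated pair cannot. In the setting of Corollary 11, let $\phi$ be the common actuation delay, and change the first policy so that $e_1(t)=q_0(t)-q_1(t+\phi)$. Then $S_i=e^{-\phi s}(1+hs)^{1-i}$. By Theorem 2, all policies can be tracked if and only if $N\varphi\le\phi$. With $\phi=0.15$ s and a latency fixed at the average $\varphi=20$ ms reported in [1], this allows seven followers.

**Remark 4.** The lower bound in Theorem 7 fails without the condition $|\hat T(\mathrm i\omega)|\le1$. Take $\Delta^{\rm ref}_i=hv_i(t+\phi)$ and $d_i=i\phi$, with $2\phi/\pi<h<\phi$. The internal dynamics are stable by [1, Theorem 11]. Since $1/P_i\in\mathcal M_\phi$, Theorem 2 gives $J_N^*=0$, although $\Gamma=N(\phi-h)^2/2$.

## 5. Conclusion and recommendations

We characterized the linear finite-memory spacing policies that a causal controller can track under known constant delays. For point delays this gives an algebraic test. Under the assumptions of Theorems 5 and 7, we also determined the least worst-case error, exactly for two vehicles and to leading order for a platoon.

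The results have not been tested experimentally, and they do not account for noise, saturation or model errors. The worst-case maneuver in Theorem 7 accelerates for a time $\delta_i$, so a speed limit would change the answer when $\delta_i$ is large. We do not know whether the remainder terms in Theorem 7 are sharp. These are natural directions for further work.

## Appendix

The proofs use two standard facts about convolution.

**Proposition 12** (Titchmarsh–Lions). *For $F,G\in\mathcal D'_+$, we have $\nu(FG)=\nu(F)+\nu(G)$.*

For compact supports this follows from [14, Theorem 4.3.3]. The general case follows by cutting off $F$ and $G$ far to the right.

**Lemma 13.** *A measure $\mu\in\mathcal M_0$ with $\mu(\{0\})\ne0$ is invertible in $\mathcal M_0$. Every nonzero $f\in\mathbb F$ is a locally finite sum of point masses, the first of which lies at $\nu(f)$.*

**Proof.** Write $\mu=\mu(\{0\})(1-\mu_1-\mu_2)$, where $\mu_1$ is concentrated on $(0,\epsilon)$, $\|\mu_1\|<1$ and $\mu_2\in\mathcal M_\epsilon$. The Neumann series for the inverse of $1-\mu_1$ converges in norm. The series for the inverse of $1-(1-\mu_1)^{-1}\mu_2$ is locally finite. This proves the first claim. For a translate of an element of $\mathbb E$ we can take $\mu_1=0$, which gives the second. ∎

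**Proof of the test (7) in Theorem 2.** Write $S=S_i$ and $d=d_i$. The case $S=0$ is trivial.

*Step 1: the test holds if all $\nu(c_k)\ge0$.* By Lemma 13,

$$U=1+\sum_{k<n}c_ks^{k-n}$$

is invertible in $\mathcal M_0$. Hence $S\in\mathcal M_d$ if and only if $V=US=\sum_kb_ks^{k-n}$ lies in $\mathcal M_d$. This is the case when $m\le n$ and all $\nu(b_k)\ge d$.

Conversely, let $V\in\mathcal M_d$. After multiplying by a common denominator with dead time zero, we may assume that all $b_k\in\mathbb E$. Then $s^nV$ is a finite combination of derivatives of point masses, supported in $[d,\infty)$. Thus $\nu(b_k)\ge d$. Moreover, $\sum_{k>n}b_ks^{k-n}$ is a measure, which forces $b_k=0$ for $k>n$.

It remains to show that $S\in\mathcal M_d$ is impossible if some $\nu(c_k)<0$. Suppose that both hold. Clear the denominators in (6) to write $S=B/D$, where $B,D\in\mathbb E[s]$ are coprime in $\mathbb F[s]$. After a common shift,

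$$D=\sum_j\alpha_js^{n_j}e^{-\lambda_js},\qquad\min_j\lambda_j=0,$$

with $\alpha_j\ne0$ and distinct pairs $(n_j,\lambda_j)$. Give the index $0$ to the term of highest degree among those with $\lambda_j=0$. Since some $\nu(c_k)<0$, the coefficient of $s^n$ in $D$ has positive dead time. Hence $n_0<n$, and

$$\kappa=\max_{\lambda_j>0}\frac{n_j-n_0}{\lambda_j}>0 .$$

*Step 2: a chain of zeros.* Let $\mathcal J$ be the set of maximizing indices, and put $z=\mathrm i\omega+\kappa\log(\mathrm i\omega)+\zeta$. As $\omega\to\infty$,

$$z^{-n_0}\hat D(z)=\alpha_0+\sum_{j\in\mathcal J}\alpha_je^{-\mathrm i\omega\lambda_j}e^{-\lambda_j\zeta}+o(1),$$

locally uniformly in $\zeta\in\mathbb C$. Choose $\omega_l\to\infty$ such that all $e^{-\mathrm i\omega_l\lambda_j}$ converge.

The limit is an exponential sum with at least two distinct exponents. It has a zero, since otherwise Hadamard's theorem would make it a single exponential. By Hurwitz's theorem, $\hat D$ has zeros $z_l=\mathrm i\omega_l+\kappa\log\omega_l+O(1)$. Thus $\operatorname{Re}z_l\to\infty$, and there is a $K$ such that

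$$|z_l|\le e^{K\operatorname{Re}z_l}\qquad\text{for large }l. \tag{14}$$

*Step 3: the numerator is not too small at these zeros.* By coprimeness, $Y_1B+Y_2D=E$ for some $Y_1,Y_2\in\mathbb E[s]$ and some nonzero $E\in\mathbb E$. As $\operatorname{Re}z\to\infty$, the sum $\hat E(z)$ is dominated by its term of smallest delay. By (14), $|\hat Y_1(z_l)|$ grows at most exponentially in $\operatorname{Re}z_l$. Hence there is a $K'$ with

$$|\hat B(z_l)|\ge e^{-K'\operatorname{Re}z_l}\qquad\text{for large }l. \tag{15}$$

*Step 4: the contradiction.* Let $S^R$ be the restriction of the measure $S$ to $(-\infty,R]$. The distribution

$$B-DS^R=D(S-S^R)$$

has compact support and order at most $\max(m,n)$, as its left side shows. Its right side shows that the support lies in $[R,\infty)$. Its Laplace transform at $z_l$ equals $\hat B(z_l)$. Therefore

$$|\hat B(z_l)|\le C_R(1+|z_l|)^{\max(m,n)}e^{-(R-1)\operatorname{Re}z_l}.$$

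Fix $R>1+K'+K\max(m,n)$ and let $l\to\infty$. By (14), this contradicts (15). ∎

**Proof of Theorem 4.** By Theorem 2 we may assume (7). With $U$ as above, $Z=U/(\tau_1+s^{-1})$ is invertible in $\mathcal M_0$. Tracking is equivalent to

$$Zu_1=e^{\phi_1s}\sum_{j=0}^nb_{n-j}s^{3-j}q_0. \tag{16}$$

Suppose that (9) holds. Together with (7), it gives $\nu(b_{n-j})\ge d^{[3-j]}$ for every $j$. For each nonzero term of (16), choose $l\ge3-j$ with $\phi_1+\theta_l=d^{[3-j]}$. Up to an invertible factor in $\mathcal M_0$, the signal $y_l$ equals $e^{-\theta_ls}s^lq_0$. Hence this term lies in $\mathcal M_0y_l$, which gives the stated controller.

Conversely, let $j\le2$ be the smallest index with $\nu(b_{n-j})<d^{[3-j]}$, and put $k=3-j$. Choose $t_1$ strictly between these two numbers, and let $t^*=t_1+\phi_0-\phi_1$. Take

$$q_0(t)=\epsilon^kf\big((t-\phi_0)/\epsilon\big),$$

where $f\neq0$ is a test function on $(0,1)$, and let $\epsilon\to0$.

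On $[0,t^*]$, the signals $y_l$ with $l\ge k$ vanish and the others are $O(\epsilon)$. For a finite-gain controller, the left side of (16) is therefore $O(\epsilon)$ on this interval.

On the right side, the terms with index below $j$ vanish on $[0,t^*]$, and those with index above $j$ are $O(\epsilon)$. By Lemma 13, for small $\epsilon$ the term $j$ begins, before time $t^*$, with a translate of a fixed nonzero multiple of $f^{(k)}(\cdot/\epsilon)$. This is not $O(\epsilon)$, so (16) fails. ∎

**Proof of Theorem 7.** Below, $C$ denotes constants that depend only on the set of policies. Put $\overline h_i=h_1+\dots+h_i$ and $\lambda_i=-\hat M_i'(0)$. Then

$$M_i=e^{-\lambda_is}+s^2R_i,\qquad P_i=e^{(h_i-\lambda_i)s}+s^2R_i', \tag{17}$$

where $R_i$ and $R_i'$ are finite measures. Indeed, they are measures by the form of $M_i$ and $P_i$. They have compact support because the transforms of $s^2R_i$ and $s^2R_i'$ vanish to second order at zero. For time shifts, $R_i=R_i'=0$.

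*Upper bounds.* The idea is to let vehicle $i$ extrapolate the leader's position over a horizon

$$\beta_i=\sqrt{2i\Gamma}\ge\delta_i,$$

so that each gap receives an equal share of the extrapolation error.

Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,1]$ and one on $[1+\epsilon,\infty)$, with $|\chi'|\le C/\epsilon$ and $|\chi''|\le C/\epsilon^2$. Define

$$f_i(t)=t\,\chi(t/\beta_i),\qquad G_i=e^{-\overline h_is}s^2f_i,$$

with $f_i(t)=t_+$ if $\beta_i=0$. Then $G_0=1$, and $G_i\in\mathcal M_{d_i}$ because $\overline h_i+\beta_i\ge d_i$. Rescaling time gives $\|G_i\|\le C/\epsilon$. This proves the bounds on velocity and acceleration for the controller (5).

By (17),

$$e_i=e^{-(\lambda_i+\overline h_{i-1})s}(f_{i-1}-f_i)a_0+R_ia_{i-1}-R_i'a_i .$$

Since $f_{i-1}\ge f_i$,

$$\|f_{i-1}-f_i\|=(\beta_i^2-\beta_{i-1}^2)\int_0^\infty t\,(1-\chi(t))\,dt\le(1+\epsilon)^2\Gamma .$$

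This proves i). The choice $\epsilon=(1+\Gamma)^{-1/2}$ gives the upper bound in ii). For time shifts, letting $\epsilon\to0$ gives $J_N^*\le\Gamma$.

*Lower bound for time shifts.* We may assume $\Gamma>0$. Fix $i$ with $\Gamma=\delta_i^2/(2i)$, and an admissible controller with $\gamma=\max_jJ_j<\infty$. For $\eta>0$, apply the two maneuvers

$$a_0(t)=\pm\min\{1,(t-\phi_0)_+/\eta\}.$$

Let $\overline q_j$ and $\overline e_j$ be half the differences of the resulting positions and errors. They satisfy (4), and $|\overline e_j|\le\gamma$. Put $z_j(t)=\overline q_j(t+\phi_0+\overline h_j)$. The two maneuvers agree up to time $\phi_0$, so

$$z_i(t)=0\ \text{ for }t\le\delta_i,\qquad z_0(t)\ge\tfrac12(t-\eta)_+^2,\qquad|\ddot z_0|\le1. \tag{18}$$

For time shifts, $|z_{j-1}-z_j|\le\gamma$. Summing over $j\le i$ at $t=\delta_i$ and letting $\eta\to0$ gives $i\gamma\ge\delta_i^2/2$. This proves iii).

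*Lower bound for non-amplifying policies.* We keep the construction leading to (18). The measures

$$\tilde T_j=e^{h_js}M_j/P_j,\qquad\tilde W_j=e^{(h_j-\lambda_j)s}/P_j$$

have mass one and mean zero. Their total variations and absolute second moments are at most $C$. By (4), $z_j=\tilde T_jz_{j-1}-\tilde W_j\tilde e_j$, where $\tilde e_j$ is a translate of $\overline e_j$. With $\Pi_j=\tilde T_i\cdots\tilde T_{j+1}$ and $\Pi_i=1$, telescoping gives

$$z_0-z_i=\sum_{j=1}^i\Pi_j\big[(1-\tilde T_j)z_0+\tilde W_j\tilde e_j\big]. \tag{19}$$

Taylor's formula and (18) give $|(1-\tilde T_j)z_0|\le C$.

The norms $\|\Pi_j\|$ may be large, so we smooth (19) before estimating it. Fix a smooth probability density $\psi$ supported in $[0,1]$, and put $\psi_L(t)=\psi(t/L)/L$. We claim that

$$\|(\Pi_j-1)\psi_L\|\le Ci/L^2. \tag{20}$$

Let $\Phi(\omega)=\hat\Pi_j(\mathrm i\omega)$. Each factor of $\Phi$ has modulus at most one, and its derivative is at most $C|\omega|$ in modulus. Hence $|\Phi'(\omega)|\le Ci|\omega|$ and $|\Phi(\omega)-1|\le Ci\omega^2$.

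The function $F(t)=L\,[(\Pi_j-1)\psi_L](Lt)$ has Fourier transform $(\Phi(\omega/L)-1)\hat\psi(\mathrm i\omega)$. This transform and its derivative have $L^2$ norm at most $Ci/L^2$. As in the Carlson–Beurling inequality, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|F\|\le\sqrt\pi\,\big\|(1+t^2)^{1/2}F\big\|_{L^2}\le Ci/L^2 .$$

This is (20).

Taylor's formula also gives $\|(\tilde W_j-1)\psi_L\|\le C/L^2$. Since

$$\Pi_j\tilde W_j\psi_L=\psi_L+(\tilde W_j-1)\psi_L+\tilde W_j(\Pi_j-1)\psi_L,$$

both $\|\Pi_j\psi_L\|$ and $\|\Pi_j\tilde W_j\psi_L\|$ are at most $1+Ci/L^2$.

Now take $L=\epsilon\delta_i$ with $0<\epsilon<1$. Convolve (19) with $\psi_L$, evaluate at $t=\delta_i$, and let $\eta\to0$. By (18),

$$\tfrac12(1-\epsilon)^2\delta_i^2\le i\,(\gamma+C)\Big(1+\frac{C}{\epsilon^2\Gamma}\Big).$$

Using $1/(1+x)\ge1-x$, we obtain

$$\gamma\ge(1-\epsilon)^2\Gamma-C/\epsilon^2 .$$

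The choice $\epsilon=(1+\Gamma)^{-1/3}$ gives the lower bound in ii). ∎
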